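# THE EXPAND-OR-SHRINK RULE IN TWO-SEGMENT SEPARABLE PROGRAMMING: A CIRCUIT THRESHOLD AND AN EXPONENTIAL LOWER BOUND

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-segment approximation for separable convex programs with linear constraints, when a segment length is multiplied by γ > 1 after a move of that full length and by θ < 1 otherwise. Ali, Charnes and Song recommended γ = 1.25, θ = 0.4 on experimental grounds.

Suppose first that each variable has its own length, the costs are differentiable and strictly convex, and the constraint matrix has no zero column. Let c be the size of its largest circuit. Convergence to the optimum is guaranteed for almost all initial lengths if and only if $\gamma\theta^{c-1}\ge 1$. The recommended factors never satisfy this condition.

Suppose instead that all variables share one length. For any γ, θ and initial length we construct planar network problems with O(n) arcs and piecewise linear costs on which a fixed fraction of the optimality gap remains after $2^n$ linear programs.

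## Key Words

Separable convex programming

Two-segment approximation

Move limits

Elementary vectors

## 1. Introduction

In 1979, Meyer [7] proposed solving a separable convex program by a sequence of linear programs, each using two linear pieces per variable. In 1984, Ali, Charnes and Song [1] proved convergence for a version in which the segment length is either kept or halved. In their last section they reported that another rule was faster: multiply the length by 1.25 when a variable reaches an artificial bound, and by 0.4 otherwise. They noted agreement with Meyer's experience and gave no analysis of this rule.

Later theory took other directions. Minoux [8], for networks, and Hochbaum and Shanthikumar [6], for matrices with small subdeterminants, obtained polynomial scaling algorithms in which the grid is only refined. Zhang, Kim and Lasdon [11] proved convergence of successive linear programming with a trust region governed by a ratio test. Conn, Gould, Sartenaer and Toint [3] allowed several radii, governed by tests of model accuracy. More recently, Gruntkowska and Richtárik [5] analyzed exact minimization over balls of an arbitrary norm. There a larger ball never gives a worse step, whereas a longer secant can block a step altogether. To our knowledge, none of this work determines what the rule recommended in [1] guarantees.

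Consider the program

$$\text{(P)}\qquad \min\ F(x)=\sum_{i=1}^p f_i(x_i)\quad\text{s.t.}\quad Ax=b,\quad l\le x\le u,$$

where the bounds are finite, $l_i<u_i$, and $f_i$ is convex on an open interval containing $[l_i,u_i]$. We assume throughout that (P) is feasible and that the columns of A are nonzero and linearly dependent. A *circuit* is a minimal dependent set of columns, and $c\ge2$ denotes the largest size of a circuit. For a network, c is the length of a longest cycle, directions being ignored.

The wording of [1] permits either a separate length for each variable or one common length. We treat both.

With separate lengths, the variables of an improving circuit can take turns being the bottleneck. One length then expands while all the others shrink. For differentiable, strictly convex costs and almost all initial lengths, we show that this is the only obstruction to convergence. The resulting threshold is $\gamma\theta^{c-1}=1$. A similar balance of expansions against contractions appears in the randomized direct search of Gratton, Royer, Vicente and Zhang [4], with a success probability in place of 1/c.

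A common length removes this obstruction. However, the length can then be made to drive a binary counter built into a network, so that the method is not polynomial. Our network nests bridges in the manner of Zadeh's examples [10], and it borrows the current doubler from electrical circuits. The ingredient specific to two-segment approximation is an arc whose secant blocks a move exactly when the length exceeds a chosen threshold.

Section 2 states the algorithm. Section 3 proves the threshold for separate lengths. Section 4 gives a small example of failure and the exponential lower bound for a common length.

## 2. Algorithm

Let x be feasible and let $\delta_1,\dots,\delta_p>0$. Let $m_i$ be the piecewise linear interpolant of $f_i$ at the points

$$\max(l_i,x_i-\delta_i),\qquad x_i,\qquad \min(u_i,x_i+\delta_i).$$

The approximating linear program is

$$P(x,\delta)\qquad \min\ m(z)=\sum_i m_i(z_i)\quad\text{s.t.}\quad Az=b,\quad l\le z\le u,\quad |z_i-x_i|\le\delta_i .$$

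The last constraints are the artificial bounds, and every variable is subject to them.

**Definition:** Variable i *hits* in the step from x to z if $|z_i-x_i|=\delta_i$.

**Algorithm**

*Step 0:* Choose γ > 1, 0 < θ < 1, a feasible $x^0$ and positive lengths $\delta^0$. Set k = 0.

*Step 1:* Let $x^{k+1}$ be any optimal solution of $P(x^k,\delta^k)$.

*Step 2:* Update the lengths by one of the following rules, fixed in advance. Increase k and go to Step 1.

- *Rule S (separate lengths).* Multiply $\delta_i$ by γ if variable i hit, and by θ otherwise.
- *Rule C (common length).* All lengths are equal. Multiply them by γ if some variable hit, and by θ otherwise.

We call the infinite sequence so produced a *run*. The index sets of [1] also count a variable that reaches the end of a segment shortened by a true bound. Section 3 uses the definition above, while the lower bound of Section 4 holds under either convention.

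An *elementary vector* is a vector $g\in\ker A$ whose support is a circuit. Up to scaling there are finitely many. We use the following theorem of Rockafellar [9]: every $d\in\ker A$ is a sum of elementary vectors g that *conform* to d, in the sense that $g_id_i>0$ whenever $g_i\ne0$.

**Lemma 1.** Let $m^k$ be the objective of $P(x^k,\delta^k)$. Then

$$F(x^{k+1})\le m^k(x^{k+1})\le F(x^k).$$

If $x^{k+1}-x^k$ is written as a sum of conforming elementary vectors, the change in $m^k$ is the sum of the changes along these vectors, and none of these changes is positive.

*Proof:* On the feasible set of the linear program we have $m^k\ge F$, with equality at $x^k$. This gives the inequalities. The function $m^k$ is affine on the box with opposite corners $x^k$ and $x^{k+1}$, so the changes add. Omitting one vector from the sum leaves a feasible point, so by optimality that vector cannot contribute a positive change. ■

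## 3. Convergence

In this section all $f_i$ are differentiable and strictly convex. Their derivatives are then continuous. We first examine the limit of a convergent run.

**Lemma 2.** Under Rule S with $\gamma\theta^{c-1}\ge1$, and under Rule C with any factors, the limit of a convergent run is optimal.

*Proof:* Let $x^k\to\bar x$. Both rules give

$$\|\delta^{k+1}\|_\infty\le\max\left(\theta\|\delta^k\|_\infty,\ \gamma\|x^{k+1}-x^k\|_\infty\right),$$

so $\delta^k\to0$. By the mean value theorem, the slopes of $m_i^k$ tend to $f_i'(\bar x_i)$.

Suppose $\bar x$ is not the optimum $x^*$. Decomposing $x^*-\bar x$ gives an elementary vector g that is a feasible direction at $\bar x$ and has $\nabla F(\bar x)^Tg<0$. Let C be its support.

For large k, the true bounds permit a move from $x^{k+1}$ along g. If no variable of C hit, the artificial bounds would permit it too, and it would lower $m^k$. Thus some variable of C hits in every sufficiently late iteration.

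Under Rule C the length therefore eventually increases at every iteration. Under Rule S the product $\prod_{i\in C}\delta_i^k$ is eventually multiplied each time by at least $\gamma\theta^{|C|-1}\ge1$. Both conclusions contradict $\delta^k\to0$. ■

It remains to prove that a run converges. There is no line search or test of sufficient decrease, so the iterates might creep along a level surface or keep jumping across it. The next two lemmas exclude these possibilities in turn.

**Lemma 3.** If $\liminf_k\|\delta^k\|_\infty=0$, then $\{x^k\}$ converges.

*Proof:* Take a subsequence along which $\delta^k\to0$ and $x^k\to\bar x$. Put $\pi=\nabla F(\bar x)$, and scale the elementary vectors so that $\|g\|_1=1$. Choose η > 0 such that each of them has either $\pi^Tg=0$ or $|\pi^Tg|\ge\eta$. Choose ρ > 0 such that the slopes of every $m_i^k$ are within η/2 of $\pi_i$ whenever

$$\|x^k-\bar x\|_\infty\le\rho,\qquad \|\delta^k\|_\infty\le\rho. \tag{1}$$

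Suppose (1) holds, and let a positive multiple of g occur in a conforming decomposition of the step. The slope s of $m^k$ along g satisfies $s\le0$ and $|s-\pi^Tg|\le\eta/2$. Hence either $\pi^Tg=0$ or $\pi^Tg\le-\eta$, and in both cases $s\le\frac12\pi^Tg$. By Lemma 1,

$$F(x^{k+1})-F(x^k)\le\tfrac12\pi^T(x^{k+1}-x^k). \tag{2}$$

Define

$$R(x)=F(x)-F(\bar x)-\pi^T(x-\bar x),\qquad G(x)=R(x)+F(x)-F(\bar x).$$

Inequality (2) says that $G(x^{k+1})\le G(x^k)$. Also $R(x^k)\le G(x^k)$ for every k, because $F(x^k)$ decreases to $F(\bar x)$.

Let $0<\varepsilon\le\rho/(2\gamma)$. By strict convexity and compactness, there is μ > 0 such that every feasible x with $R(x)<\mu$ is within ε of $\bar x$. Some index k of our subsequence satisfies

$$G(x^k)<\mu,\qquad\|\delta^k\|_\infty\le\rho. \tag{3}$$

Now (3) implies (1), and hence $G(x^{k+1})<\mu$. Both $x^k$ and $x^{k+1}$ are then within ε of $\bar x$, so any expanded length is at most $2\gamma\varepsilon\le\rho$. Thus (3) holds for k + 1. By induction all later iterates are within ε of $\bar x$. ■

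Let K be the field generated by γ, θ and the entries of A, l and u. Call $\delta^0$ *generic* if $1,\delta_1^0,\dots,\delta_p^0$ are linearly independent over K. Since K is countable, almost every $\delta^0$ is generic.

**Lemma 4.** Under Rule S with generic $\delta^0$, we have $\liminf_k\|\delta^k\|_\infty=0$.

*Proof:* Suppose that $\|\delta^k\|_\infty\ge\rho>0$ for all k. The lengths have an upper bound B, since $\delta_i^k\le\max(\delta_i^0,\gamma(u_i-l_i))$. Choose W with $\theta^WB<\rho$. Any W consecutive iterations contain a hit of size at least ρ/γ, for otherwise every length would end below ρ.

Put ω = γ/θ. Each $\delta_i^k$ is $\delta_i^0\theta^k$ times an integer power of ω. By Dirichlet's approximation theorem, there are integers $k_\nu\to\infty$ and $a_\nu$ with $\theta^{k_\nu}\omega^{a_\nu}\to1$. Passing to a diagonal subsequence, we may assume that

$$(x^{k_\nu+t},\delta^{k_\nu+t})\longrightarrow(\bar x^t,\bar\delta^t)\qquad\text{for }t=0,1,2,\dots$$

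The only finite accumulation point of the integer powers of ω is 0. Therefore $\bar\delta_i^t\in K\delta_i^0$.

By Lemma 1, the nonnegative errors $m_i^k(x_i^{k+1})-f_i(x_i^{k+1})$ have sum at most $F(x^k)-F(x^{k+1})$, which tends to zero. A strictly convex function lies strictly below its secant at interior points. So $\bar x_i^{t+1}$ cannot be interior to either limiting segment, and

$$\bar x_i^{t+1}\in\{\bar x_i^t,\ \bar x_i^t\pm\bar\delta_i^t,\ l_i,\ u_i\}. \tag{4}$$

Choose $t_0$ so that every variable that ever equals a true bound in the sequence $\{\bar x^t\}$ has done so by time $t_0$. By (4), such a variable j lies in $K+K\delta_j^0$ from then on. Every other variable j has all its increments in $K\delta_j^0$. Consequently

$$\bar x_j^{t+1}-\bar x_j^t\in K+K\delta_j^0\qquad\text{for all } j \text{ and all } t\ge t_0 .$$

By the first paragraph, there are a variable i and a time $t\in[t_0,t_0+W)$ such that i makes a hit of size at least ρ/γ in iteration $k_\nu+t$ for infinitely many ν. Then $\bar x_i^{t+1}-\bar x_i^t=\pm\bar\delta_i^t$ is a nonzero element of $K\delta_i^0$.

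Take a row of A whose ith entry is nonzero. That row of $A(\bar x^{t+1}-\bar x^t)=0$ is a linear relation over K among $1,\delta_1^0,\dots,\delta_p^0$ in which $\delta_i^0$ has a nonzero coefficient. This contradicts genericity. ■

**Theorem 1.** Fix a matrix A with no zero column and largest circuit size c, and use Rule S.

(a) Suppose $\gamma\theta^{c-1}\ge1$. For every program (P) with matrix A and differentiable, strictly convex costs, every run with generic initial lengths converges to the optimum.

(b) Suppose $\gamma\theta^{c-1}<1$. There are a program (P) with matrix A and strictly convex quadratic costs, a feasible $x^0$, and a nonempty open set of initial lengths for which every run converges to a nonoptimal point.

*Proof:* Part (a) follows from Lemmas 4, 3 and 2.

For (b), let g be an elementary vector whose support C has size c. Take b = 0, $x^0=0$, and

$$f_i(\xi)=(\xi-g_i)^2\ \text{ on }[-2|g_i|,2|g_i|]\quad(i\in C),\qquad f_i(\xi)=M\xi+\xi^2\ \text{ on }[0,1]\quad(i\notin C).$$

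For M > 0 the optimum is g.

The secant slopes on C are bounded independently of M. Choose M so large that the interpolated objective increases along every elementary vector that is nonnegative and not identically zero outside C. By Lemma 1 the variables outside C then stay at zero, so $x^k=t_kg$ for scalars $t_k$.

Put

$$q=\gamma\theta^{c-1},\qquad \lambda_i^k=\delta_i^k/|g_i|\quad(i\in C),\qquad \lambda=(1-q^{1/c})/(2\gamma).$$

Take any initial lengths such that all $\lambda_i^0<\lambda$ and no ratio $\lambda_i^0/\lambda_j^0$ with $i\ne j$ is an integer power of γ/θ. These form a nonempty open set. The condition on ratios is preserved by Rule S, so the numbers $\lambda_i^k$, $i\in C$, are always distinct.

As long as $0\le t_k\le\frac12$ and all $\lambda_i^k\le\frac12$, the slope of $m^k$ along g is

$$\sum_{i\in C} g_i^2(2t_k+\lambda_i^k-2)<0 .$$

Hence $t_{k+1}=t_k+\min_i\lambda_i^k$, exactly one variable hits, and $\prod_{i\in C}\lambda_i^k$ is multiplied by q. A minimum is at most the geometric mean, so $\min_i\lambda_i^k\le\lambda q^{k/c}$. It follows that

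$$t_{k+1}\le\frac{\lambda}{1-q^{1/c}}\le\frac12,\qquad \lambda_i^{k+1}\le\gamma\lambda\le\frac12 .$$

By induction these bounds hold forever. Thus $t_k$ increases to a limit of at most ½, whereas the optimum has t = 1. ■

**Corollary:** The factors γ = 1.25, θ = 0.4 fall under case (b) for every such matrix A. Any factors with $\gamma\theta^{\operatorname{rank}A}\ge1$ fall under case (a).

*Proof:* We have $1.25\cdot0.4<1$ and $2\le c\le\operatorname{rank}A+1$. ■

## 4. Computational Aspects

We consider two problems, one for each rule. Both are analyzed exactly, and no machine experiments are involved.

**Problem 1:** Apply Rule S with the factors 1.25 and 0.4 to

$$\min\ (x_1-2)^2+(x_2-1)^2\quad\text{s.t.}\quad x_1=2x_2,\quad |x_1|\le4,\quad |x_2|\le2 .$$

Start at the origin with both lengths equal to 0.1. The proof of Theorem 1(b) applies with g = (2,1) and gives

$$t_k\le\frac{\sqrt{0.05\cdot0.1}}{1-2^{-1/2}}<\frac14 .$$

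Both lengths tend to zero, so a stopping test on the lengths is eventually passed. Yet the iterates never cover a quarter of the distance to the optimum.

**Problem 2:** We now fix γ, θ, an initial common length $\delta^0>0$ and an integer $n\ge1$, and construct a circulation problem on which Rule C is slow.

*Stages.* A stage is a network with two terminals P, Q and a gap, into which the next stage is inserted. Its *input* v is its net flow from P to Q. Its *output* w is the flow through the gap, and is the input of the next stage. The arcs of a stage are *chords* and *residual arcs*. A chord with flow y is paired with a residual arc with flow v − y. There are two types.

- A *shunt* has a chord P→Q, a residual arc P→B, and a gap from B to Q. Its output is $w=v-y$.
- A *bridge* has chords P→B and C→Q with flows y and y′, residual arcs P→C and B→Q, and a gap from B to C. Its output is $w=y+y'-v$.

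The first stage has input zero, and the ends of the last gap are identified. Each type remains planar when its gap is filled by an edge and an edge PQ is added. Hence the nested network is planar.

Choose an integer r with $\Lambda=2^{r-2}\ge2/\theta$, and put $H_j=\Lambda^j$. The stages form consecutive *modules* $j=0,\dots,n$. Module j consists of the following stages, in this order.

| Stage | Type | Range of each chord |
|---|---|---|
| timer | shunt | $[-H_j,\,0]$ |
| rectifier | bridge | $[0,\,H_j]$ |
| latch i, for $i=1,\dots,r-1$ | bridge | $[0,\,2^{i-2}H_j]$ |
| latch r | shunt | $[0,\,2^{r-2}H_j]=[0,\,H_{j+1}]$ |

Number the $N=(2r+2)(n+1)$ chords in this order. Their flows determine all the others. By the formulas for w, the kth residual involves only chords 1,…,k, with coefficients in $\{0,\pm1\}$. A chord at the upper end of its range is called *full*.

*Thresholds.* Put $\beta=(\gamma-1)/(2\gamma)$, $\sigma=\theta/2$ and $S=\lceil\Lambda^2/(\beta\sigma^r)\rceil$. Let η be the largest integer power of 2 not exceeding $\beta\sigma^r/(4^n+2)$.

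The lengths used in the first $2^n$ iterations are among the at most $4^n$ numbers $\delta^0\gamma^a\theta^{a'}$ with $0\le a,a'<2^n$. The interval

$$\left[\tfrac12\beta\sigma^{i-1}H_j,\ \beta\sigma^{i-1}H_j\right]$$

contains more than $4^n$ multiples of η. We can therefore choose one of them, $\tau_{ji}$, such that none of those numbers lies in $(\tau_{ji},\tau_{ji}+\eta)$. This is the threshold of latch i in module j. The definitions give $\eta\le\tau_{ji}\le\beta H_j$ and

$$\tau_{j,i+1}\le\theta\tau_{ji},\qquad \tau_{jr}\le\theta\tau_{j+1,r},\qquad H_{j+2}/S\le\theta\tau_{jr}. \tag{5}$$

*Arcs and costs.* We realize the chords and residual arcs as follows.

- A timer chord is a single arc of zero cost.
- Any other chord, with range [0,X], consists of S parallel arcs of zero cost with bounds [0,h], where h = X/S.
- In a latch with threshold τ, each of these S arcs is followed in series by a *guard* arc. The guard has bounds $[h-2\tau,h]$ and cost $M\max(0,h-\tau-\xi)$ at flow ξ, where $M=2^{N+1}H_n/\eta$.
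- The kth residual arc, lying in module j, consists of S parallel arcs in each direction, with bounds $[0,H_{j+1}/S]$ and unit cost $2^{N-k}$.

We call the parallel paths of a chord its *strands*.

By (5), $h\le\tau$. Thus guards cost nothing at any feasible flow, and the zero flow is optimal with value 0. Guards affect only the secants: in the linear program, a guard imposes a nonnegative unit charge for lowering its strand and no charge for raising it.

For a full chord, the left segment of each guard has length $\alpha=\min(\delta,2\tau)$, and the charge is $M\max(0,\alpha-\tau)/\alpha$. It is zero if $\delta\le\tau$. During the first $2^n$ iterations, $\delta>\tau$ implies $\delta\ge\tau+\eta$, and the charge is then at least $M\eta/(2\tau)\ge2^N$.

**Lemma 5.** Consider one of the first $2^n$ iterations, with length δ, starting from a flow that carries each residual in one direction only. Prescribe new chord flows stage by stage as follows, where y is the old flow of a chord and $\hat v$ is the new input of its stage.

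(a) A timer takes the point nearest to $\hat v$ among the points of its range within δ of y.

(b) A full latch chord with $\delta>\tau$ stays full.

(c) A rectifier chord, a latch chord with $\hat v\ge y$, or a full latch chord with $\delta\le\tau$ takes the point of its range nearest to $\hat v$.

Suppose these cases cover every chord. Suppose also that in each module j the new residuals are at most $H_{j+1}$ in absolute value, and that either $\delta\ge H_{j+1}/S$ or no chord or residual of that module changes by more than δ.

Then every optimal solution of the linear program has the prescribed chord flows and carries each residual in one direction only.

*Proof:* Relax the linear program by dropping the capacities of the residual arcs and all artificial bounds except those on timers. Extend the guard charges linearly. An optimum of the relaxation carries each residual $\rho_k$ in one direction. Its strand flows therefore minimize

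$$\sum_{k=1}^N2^{N-k}|\rho_k|+\text{guard charges}$$

over a product of intervals.

Suppose chord k is the first to differ from its prescribed value. In case (b), raising a lowered strand saves at least $2^N$ per unit and adds less than $2^N$ per unit to the residual costs. This contradicts optimality.

In cases (a) and (c), we can move the chord slightly toward its prescribed value without increasing any guard charge. This needs comment only when a latch chord with $\hat v\ge y$ must be lowered. Its prescribed value is at least y, so some strand is above its old flow and can be lowered freely. The move saves $2^{N-k}$ per unit on $\rho_k$ and adds at most $\sum_{k'>k}2^{N-k'}<2^{N-k}$ per unit on the other residuals. This is again a contradiction.

Finally, realize the prescribed flows by moving all strands of a chord in the same direction, and likewise all arcs in each directed residual bundle. No guard charge is incurred, so this flow is optimal for the relaxation. By the hypotheses it satisfies the dropped constraints. Hence every optimum of the linear program is an optimum of the relaxation. ■

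**Theorem 2.** For every γ > 1 and 0 < θ < 1 there is a constant κ > 0 with the following property. For each $n\ge1$ and $\delta^0>0$ there are a planar circulation problem and a nonoptimal feasible flow $x^0$ such that every run of Rule C from $x^0$ with initial length $\delta^0$ satisfies

$$F(x^k)-F^*\ \ge\ \kappa\,\bigl(F(x^0)-F^*\bigr)\qquad\text{for all }k\le2^n ,$$

where $F^*$ is the optimal value. The problem has O(n) arcs, convex costs with at most two linear pieces, and rational data of O(n) bits each. The implied constants depend only on γ and θ.

*Proof:* We use Problem 2, whose size is as stated. Of Rule C we need only that each iteration multiplies δ by γ or θ, and by γ after a hit. All statements below concern the first $2^n$ iterations.

*Configurations of a module.* Module j, with $H=H_j$, will always be in one of the following configurations.

- *At rest.* The timer equals the input of the module, and all other chords are zero.
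- *Running, with progress $a\in[0,H)$.* The timer has output $v=\pm(H-a)$. The rectifier chords carry max(v,0), so the rectifier has output H − a. The chords of latch 1 are full, so this latch has output a. All later chords of the module carry a.
- *In state i, where $1\le i\le r$.* The timer equals the input of the module. The rectifier and the latches before i carry zero on their chords. The chords of latch i are full, and all later chords of the module carry $2^{i-1}H$.

The output of the module is $-H_{j+1}$ in state r and zero in every other configuration. All residuals are at most $H_{j+1}$ in absolute value. In state i < r, the chords of latch i + 1 are also full.

By the prescriptions of Lemma 5, a module whose input does not change stays as it is if it is at rest, or if it is in state i and $\delta>\tau_{ji}$.

Let $x^0$ have module 0 running with progress 0 and its timer at $-H_0$. Let all other modules be at rest, and let each residual be carried in one direction.

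*A running module reaches state 1.* Suppose its input stays fixed. The timer moves toward that input and hits in every iteration except possibly the last. The length is thus multiplied by γ each time. After an iteration of length δ, the progress satisfies

$$a<\delta\,(1+\gamma^{-1}+\gamma^{-2}+\cdots)=\delta/(2\beta).$$

If $a\le H/2$, latch 1 has input at least H/2 and stays full by (c). If $a>H/2$, then $\delta>\beta H\ge\tau_{j1}$, and it stays full by (b). The later latches follow the increasing value a by (c). No chord or residual changes by more than δ, so Lemma 5 applies. When a reaches H, the module is in state 1 and the length last used exceeds $\tau_{j1}$.

*Releasing a latch.* Let I(j,i) denote the following situation:

- module j is in state i, and all later modules are at rest;
- every earlier module is at rest or in state r;
- the length last used exceeds $\tau_{ji}$.

The initial run of module 0 establishes I(0,1).

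Suppose I(j,i) holds. The next length satisfies $\delta>\theta\tau_{ji}$. By (5), it exceeds $H_{j+2}/S$, every $\tau_{j'r}$ with $j'<j$, and also $\tau_{j,i+1}$ if i < r. In particular the earlier modules stay fixed. If $\delta>\tau_{ji}$, no chord flow changes and I(j,i) persists.

If $\delta\le\tau_{ji}$, the chords of latch i drop to zero. We call this a *release*. When i < r, latch i + 1 stays full while its input drops to zero, and any later latches of the module follow its doubled output. So the module enters state i + 1. When i = r, it comes to rest. Only modules j and j + 1 can change in this iteration, and $\delta>H_{j+2}/S$ justifies the use of Lemma 5. There are two cases.

1. Suppose $i\ge r-1$ and j < n. The output of module j has changed by $\pm H_{j+1}$. In the same iteration, module j + 1 starts running with progress $\delta\le\beta H_j<H_{j+1}/2$, and its first latch fills by (c). The length increases while it runs, so all earlier modules stay fixed. We arrive at I(j+1,1).
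2. Otherwise no later module is disturbed. If i < r, we have I(j,i+1). If i = r and j = n, we have I(j′,r), where j′ is the last module still in state r, provided there is one.

*Counting.* Suppose module j has just entered state 1. Let $T_j$ be the number of releases needed until it and all later modules are at rest. The transitions above give

$$T_n=r,\qquad T_j=r+2T_{j+1}.$$

Thus $T_1=r(2^n-1)\ge2^n$. Each iteration makes at most one release, and module 0 cannot leave state r until $T_1$ releases have occurred in later modules. Therefore module 0 is not at rest in any $x^k$ with $k\le2^n$.

While module 0 is running, it has residuals of absolute values $H_0-a$ and $|H_0/2-a|$. In any state i it has a residual of absolute value at least $H_0/2$. So one of its residuals is always at least $H_0/4$ in absolute value, and

$$F(x^k)\ge2^{N-2r-2}H_0/4 .$$

All residuals of $x^0$ are at most $H_0$ in absolute value, so $F(x^0)\le2^NH_0$. Since $F^*=0$, the theorem holds with $\kappa=4^{-r-2}$. ■

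Problem 2 becomes an ordinary linear minimum cost flow problem with O(n) arcs when each guard is split at its breakpoint, as in Charnes and Cooper [2]. Its difficulty comes entirely from the way the segments are chosen.

The constants in Theorem 2 are large, and the theorem does not contradict the good practical behavior reported in [1]. Its network depends on γ, θ and $\delta^0$. We have not determined whether Theorem 1(a) holds for all initial lengths, although Lemma 2 shows that no choice of them can produce convergence to a nonoptimal point.
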